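# Order-Optimal Stopping Tests for Derivative-Free Minimization of Well-Conditioned Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract**

The number of function measurements needed to stop the minimization of an unknown convex quadratic in $n$ variables is determined up to a constant factor. A returned point must have error at most $\beta$, stopping is required when the current candidate has error at most $\beta/\theta$, and each requirement may fail with probability $\gamma$. When $\theta$ and the positive bounds on the Hessian are fixed, and $\gamma$ lies between $e^{-n}$ and a small constant, the number of exact measurements is of order $n^{m/(m+1)}\log^{1/(m+1)}(1/\gamma)$. The integer $m$ increases each time $\theta$ falls below one of a sequence of thresholds defined by polynomial approximation; the thresholds themselves are excluded. The order is also found for every noise variance when the measurements are confined to a ball of radius at least $\beta$ around the candidate. The lower bound holds for all randomized adaptive procedures.

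## 1 Introduction

When an objective function is accessible only through noisy measurements, one has to decide both where to move and when to stop. *Finite-difference stochastic approximation* (FDSA) [1] is a classical answer to the first question, and practical stopping rules are studied in [2]. Wada and Fujisaki [3] gave a rigorous rule for quadratic functions with Hessian between $I/2$ and $I$ and noise variance $\sigma^2$. After

$$\max\left\{\alpha^{-2},\ \left(\frac{3n\sigma^2}{2\beta^2\gamma}\right)^{3/2}\right\}$$

iterations of $2n$ measurements each, the error is at most $\alpha\|x_1-x^*\|+\beta$ with probability at least $1-\gamma$. This bound contains the unknown initial error. Moreover, all the iterations are performed even if $x_1$ is already accurate. A rule which looks at the data can remove both drawbacks.

This paper determines how far that improvement can go. We ask how soon any procedure which guarantees error $\beta$ can stop when its candidate already has error at most $\beta/\theta$. Consider the class of [3], with fixed $\sigma>0$, fixed $\beta$, fixed small $\gamma$, and a fixed measurement radius of at least $\beta$. The answer is of order $n$ for $\theta>2$. It jumps to $n^{3/2}$ below $2$, to $n^{5/3}$ below $1.188\ldots$, to $n^{7/4}$ below $1.040\ldots$, and so on. Without noise the orders are $1,n^{1/2},n^{2/3},n^{3/4},\ldots$, all smaller than the cost of one finite-difference gradient. Lower bounds for finding a minimizer, which are quadratic in $n$ with noise [4] and at least linear without it [5], therefore do not describe this problem.

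The closest earlier result is due to Kong and Valiant [6]. They estimate the explained variance in linear regression from sublinearly many samples by polynomial approximation, and they prove lower bounds. Their samples are independent and cannot be chosen, and they do not locate the accuracies at which the exponent changes. Error estimation from matrix moments is classical [7], and error certificates for Lipschitz functions are treated in [8].

Our upper bound combines moment estimation with the idea, used for matrix norms in [9], of passing one vector through successive random sketches. Our hard functions use a tridiagonal matrix built from alternation points, as in Montanaro and Shao [10]. They also resemble the $k$-fold Forrelation problem, for which Bansal and Sinha [11] proved the exponent $1-1/k$ up to logarithms. The classical lower bounds in [10, 11] concern queries to single entries, whereas one function value mixes all entries. The main new step is a lower bound for arbitrary adaptive linear measurements of the hard family. It loses no logarithm and retains the dependence on noise and confidence.

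Section 2 states the result and Section 3 proves it. Section 4 computes the first thresholds, and Section 5 lists the cases which remain open.

## 2 Problem Settings and Main Results

Fix $\kappa>1$. The objective function is

$$f(x)\doteq\frac12x^THx+h^Tx+d,\qquad I/\kappa\preceq H\preceq I, \tag{1}$$

with unknown $H=H^T$, $h\in\mathbb R^n$, and $d\in\mathbb R$. Its minimizer is $x^*=-H^{-1}h$. The setting of [3] is $\kappa=2$.

A *stopping test* for a candidate $\bar x$ takes at most $N$ measurements $y(x)=f(x)+\epsilon$ at points with $\|x-\bar x\|\le c$. Each point may depend measurably on a random seed and on earlier measurements. The test then either *stops* and returns a point $\hat x$, which may differ from $\bar x$, or declares *continue*.

Let $\beta>0$ and $\theta>1$. The test is *valid* if

$$\mathbb P(\text{stop and }\|\hat x-x^*\|>\beta)\le\gamma, \tag{2}$$

$$\mathbb P(\text{stop})\ge1-\gamma\quad\text{whenever }\|\bar x-x^*\|\le\beta/\theta \tag{3}$$

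hold for every function (1) and all i.i.d. noise with zero mean and variance at most $\sigma^2$. Let $N^*$ be the least $N$ for which a valid test exists.

For $m\ge0$, define

$$E_m\doteq\min_{\deg p\le m}\ \max_{1/\kappa\le\lambda\le1}|1-\lambda^2p(\lambda)|,\qquad \theta_m\doteq\sqrt{\frac{1+E_m}{1-E_m}}, \tag{4}$$

and put $\theta_{-1}\doteq\infty$. Then $\theta_0=\kappa$, and $\theta_m\to1$ by the Weierstrass theorem. The sequence is strictly decreasing. Indeed, by the alternation theorem, an optimal residual $1-\lambda^2p$ in (4) has $m+2$ alternation points. Its derivative vanishes at $m$ interior points and at $0$, so the degree of $p$ is exactly $m$.

**Theorem 1** Fix $\kappa>1$, an integer $m\ge0$, and $\theta\in(\theta_m,\theta_{m-1})$. There are positive constants $C$ and $\gamma_0$, depending only on $\kappa$ and $\theta$, with the following property. For all $n$, $\sigma\ge0$, $0<\beta\le c$, and $e^{-n}\le\gamma\le\gamma_0$,

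$$C^{-1}\max\{N_1,N_2\}\le N^*\le C\max\{N_1,N_2\}, \tag{5}$$

where

$$N_1\doteq AL,\qquad N_2\doteq(AL)^{1/(m+1)}(nB)^{m/(m+1)},$$

$$A\doteq1+\frac{n\sigma^2}{\beta^2c^2},\qquad B\doteq1+\frac{n\sigma^2}{c^4},\qquad L\doteq\log\frac1\gamma .$$

The upper bound is attained by a test which returns $\hat x=\bar x$. The lower bound holds even if the noise is known to be Gaussian.

Here $A$ and $B$ are the costs of resolving one typical component of $h$ and of $H$, respectively. The assumption $\beta\le c$ gives $A\ge B$. For $\sigma=0$ the radius plays no role in the proof, and $N^*$ is of order $L^{1/(m+1)}n^{m/(m+1)}$ even with unrestricted measurement points.

The test removes the term $\alpha\|x_1-x^*\|$ from the guarantee of [3].

**Corollary 1** Under the assumptions of Theorem 1 with $\kappa=2$, FDSA with the parameters of [3] can be equipped with a rule which stops almost surely and satisfies $\mathbb P(\|\hat x-x^*\|\le\beta)\ge1-\gamma$ for every $x_1$. If $\|x_1-x^*\|\le\beta/\theta$, it stops within $O(\max\{N_1,N_2\})$ measurements with probability at least $1-\gamma$.

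To see this, test the iterate $x_{2^j}$, $j=0,1,\ldots$, with fresh measurements and error probability $2^{-j-1}\gamma$. Error probabilities below $e^{-n}$ are obtained by majority voting. The union bound gives the accuracy, and termination follows from the convergence in probability proved in [3].

## 3 Proof of Theorem 1

We translate so that $\bar x=0$. The letter $C$ denotes positive constants which depend only on $\kappa$ and $\theta$ and may change from line to line. The norm $\|\cdot\|$ is Euclidean for vectors and the induced norm for matrices. Transposes of complex arrays are taken without conjugation. Standard concentration inequalities are used as in [12, 13].

### 3.1 Construction of a test

Let $u$ be uniform on the sphere of radius $\sqrt n$, let $\bar u\doteq u/\sqrt n$, and let $v$ be a unit vector. Then

$$\frac{\sqrt n}{2c}\{y(c\bar u)-y(-c\bar u)\}=h^Tu+\omega, \tag{6}$$

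$$\frac{\sqrt n}{c^2}\sum_{\pm}\left\{y\left(\pm\tfrac c2(\bar u+v)\right)-y\left(\pm\tfrac c2(\bar u-v)\right)\right\}=(Hv)^Tu+\omega'. \tag{7}$$

The errors $\omega$ and $\omega'$ are centered and independent of $u$. Their variances are at most $\beta^2A$ and $4B$.

**Lemma 1** Let $(u_j,\omega_j)$, $j\le N$, be independent copies of $(u,\omega)$, where $\omega$ is centered, independent of $u$, and has variance at most $M^2$. Let $\|g\|\le M$ and $K>2$, and set

$$\hat g\doteq\frac1N\sum_{j=1}^Nu_j\,\mathrm{clip}(g^Tu_j+\omega_j),$$

where clip is the projection onto $[-KM,KM]$. Then $\mathbb E\hat g=\rho g$ with $1-4/K^2\le\rho\le1$. For any fixed unit vector $x$ and $t\ge1$, with probability at least $1-2e^{-t}$,

$$|x^T(\hat g-\rho g)|\le CKM\sqrt{t/N},\qquad\|\hat g-\rho g\|\le CKM\sqrt{(n+t)/N}.$$

*Proof:* Put $\phi(a)\doteq\mathbb E\,\mathrm{clip}(a+\omega)$. Chebyshev's inequality gives

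$$1-\frac{a^2+M^2}{K^2M^2}\le\phi'(a)\le1$$

almost everywhere. By rotational symmetry, $\mathbb E\hat g=\rho g$ with $\rho\|g\|^2=\mathbb E[X(\phi(X)-\phi(0))]$, where $X=g^Tu$. The bounds on $\rho$ follow from $\mathbb EX^2=\|g\|^2$ and $\mathbb EX^4\le3\|g\|^4$. For $g=0$ we take $\rho=1$.

The component of the $j$-th summand along $x$ is bounded in modulus by $KM|x^Tu_j|$, so it is sub-Gaussian with parameter $CKM$. This gives the first deviation bound. A union bound over a $1/2$-net of the sphere gives the second. $\square$

**Lemma 2** If $\theta>\theta_m$ and $1\le L\le n$, there is a valid test with $\hat x=0$ which takes at most $C\max\{N_1,N_2\}$ measurements.

*Proof:* We first exclude large $h$. Draw $u$ and let $Y$ be the average of $\lceil A\rceil$ copies of (6) with this $u$. If $\|h\|\le\beta$, then $\mathbb P(|Y|>10\beta)\le1/50$. If $\|h\|>20\beta$, the Paley–Zygmund inequality gives $|h^Tu|>14\beta$ with probability at least $1/12$, and hence $\mathbb P(|Y|>10\beta)\ge15/192$. Thus $CL$ repetitions separate these cases with error probability $\gamma/3$. The test continues if they indicate the second case. Since $\|h\|\le\|x^*\|$, it remains to treat $\|h\|\le20\beta$.

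Take $N\doteq\lceil K'\max\{N_1,N_2\}\rceil$ with a large constant $K'$, and put $k_h\doteq N/A$ and $k\doteq N/B$. Then $k\ge k_h\ge K'L$ and $k_hk^m\ge K'Ln^m$, so

$$\frac L{k_h}\left(1+\frac nk\right)^m\le\frac{2^m}{K'}. \tag{8}$$

Apply Lemma 1 to (6), with $M=20\beta\sqrt A$, to obtain $v_0=\rho_0h+\Delta_0$. For $i=1,\ldots,m$, apply it to (7), with $v=v_{i-1}/\|v_{i-1}\|$ and $M=2\sqrt B$, and multiply by $\|v_{i-1}\|$. This gives $v_i=\rho_iHv_{i-1}+\Delta_i$. If $v_{i-1}=0$, set $v_i=0$. Finally, let $Y_j$ be the median-of-means estimate of $h^Tv_j$ from $N$ central differences along $v_j$.

Conditioning successively on the earlier stages, we find that, with probability at least $1-2\gamma/3$, for all $0\le i,j\le m$,

$$\begin{aligned}
\|v_i\|^2&\le C_K\beta^2(1+n/k_h)(1+n/k)^i,\\
|h^TH^j\Delta_0|^2&\le C_K\beta^4L/k_h,\\
|h^TH^j\Delta_i|^2&\le C_K\beta^2\|v_{i-1}\|^2L/k\qquad(i\ge1),\\
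|Y_j-h^Tv_j|^2&\le C\beta^2\|v_j\|^2L/(nk_h).
\end{aligned}$$

Here $C_K$ may also depend on $K$, but not on $K'$. By (8) and $k_h\le k$, the last three bounds are at most $C_K\beta^4/K'$. Moreover,

$$h^Tv_j=\rho_0\cdots\rho_j\,h^TH^jh+\sum_{i=0}^j\rho_{i+1}\cdots\rho_j\,h^TH^{j-i}\Delta_i.$$

Let $p(\lambda)=\sum_jp_j\lambda^j$ attain (4). By choosing $K$ and then $K'$ large, we make $|\sum_jp_jY_j-h^Tp(H)h|$ smaller than any prescribed constant multiple of $\beta^2$. Now

$$(1-E_m)\|x^*\|^2\le h^Tp(H)h\le(1+E_m)\|x^*\|^2,$$

and $(1+E_m)\beta^2/\theta^2<(1-E_m)\beta^2$. The test stops if $\sum_jp_jY_j$ is below the midpoint of these last two numbers. $\square$

### 3.2 Adaptive linear measurements

For the lower bound, consider a random vector $G\in\mathbb R^D$ observed through finitely many measurements $y_t=a_t^TG+\epsilon_t$, with independent $\mathcal N(0,\varsigma^2)$ noise and $\varsigma\ge0$. Each $a_t$ is a function of a seed and the earlier observations. The seed and the observations form the *record*. We write $\mathbb P_0$ and $\mathbb E_0$ when $G\sim\mathcal N(0,I)$.

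Under $\mathbb P_0$ the posterior is $\mathcal N(\mu_t,\Sigma_t)$, where $\mu_0=0$, $\Sigma_0=I$, and

$$\begin{gathered}
\varsigma_t^2=a_t^T\Sigma_{t-1}a_t+\varsigma^2,\qquad b_t=\Sigma_{t-1}a_t/\varsigma_t,\qquad w_t=(y_t-a_t^T\mu_{t-1})/\varsigma_t,\\
\mu_t=\mu_{t-1}+b_tw_t,\qquad\Sigma_t=\Sigma_{t-1}-b_tb_t^T.
\end{gathered}$$

If $\varsigma_t=0$, the measurement is redundant. We then set $b_t=0$ and add an independent standard normal $w_t$ to the record. Under $\mathbb P_0$ the $w_t$ are independent standard normal variables, and $b_t$ is determined by the seed and $w_1,\ldots,w_{t-1}$. The matrix $U$ with columns $b_t$ satisfies

$$UU^T\preceq I,\qquad\|b_t\|^2\le\frac{\|a_t\|^2}{\|a_t\|^2+\varsigma^2}. \tag{9}$$

Let $w'$ be a standard normal vector independent of the record, and let $\mathbb E'$ denote expectation over $w'$ alone. Define

$$T\doteq U(w+\mathrm iw')=\mu+\mathrm i\zeta,$$

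so that $\mu$ is the final posterior mean.

**Lemma 3** Let $G\sim\mathcal N(g,S)$, where $\eta I\preceq S\preceq I$ and $\eta>0$. The density of the record with respect to $\mathbb P_0$ is

$$\mathbb E'\exp\left(T^Tg-\tfrac12T^T(I-S)T\right). \tag{10}$$

For $g=0$ and $S=\eta I$, it is at least $\exp(-\|\mu\|^2/(2\eta))$.

*Proof:* Given the past, the law of the next observation is the same as if the realized vectors $a_t$ had been fixed in advance. We may therefore compute the likelihood ratio with these vectors fixed. Then $w$ is linear in $G$ and the noise. Since $\mathbb E_0[Gw^T]=U$ and $\mathbb E_0[ww^T]=I$, we have $w=U^TG+\epsilon'$ with an independent $\epsilon'\sim\mathcal N(0,I-U^TU)$.

Under the stated prior, $w\sim\mathcal N(U^Tg,I-M)$ with $M\doteq U^T(I-S)U\preceq(1-\eta)I$. The ratio of this density to the standard normal density equals (10), as is seen by diagonalizing $M$ and evaluating one-dimensional Gaussian integrals. For $g=0$ the ratio is

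$$\det(I-M)^{-1/2}\exp\left(-\tfrac12w^TM(I-M)^{-1}w\right),$$

and $M(I-M)^{-1}\preceq U^TU/\eta$. $\square$

Realize $w_t+\mathrm iw'_t$ as the unit increments of a complex Brownian motion $Z$ with standard real and imaginary parts. Then $T$ is the endpoint of the process $T(t)\doteq\int_0^tb_{\lceil t'\rceil}\,dZ(t')$.

**Lemma 4** The following statements hold under $\mathbb P_0$.

(a) If $P$ is a real orthogonal projection and $\sum_t\|Pb_t\|^2\le k$ always, then

$$\mathbb E_0e^{\|PT\|^2/4}\le e^k,\qquad\mathbb P_0\left(\sup_t\|PT(t)\|^2\ge8k\right)\le e^{-k}.$$

(b) Let $\psi$ be holomorphic near a compact neighborhood $\Omega$ of $0$, with $\psi(0)=0$ and $\|\nabla\psi\|\le\Lambda$ on $\Omega$. Let $\tau$ be the first time at which $T(t)\in\partial\Omega$, or the final time if there is none. Then $\mathbb E_0|\psi(T(\tau))|^2\le2\Lambda^2$.

*Proof:* (a) Put $X\doteq PT(t)$ and $\Pi\doteq\int_0^tPb_{\lceil t'\rceil}b_{\lceil t'\rceil}^TP\,dt'$. For real vectors $u_1,u_2$, the process

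$$\exp\left(u_1^T\operatorname{Re}X+u_2^T\operatorname{Im}X-\tfrac12u_1^T\Pi u_1-\tfrac12u_2^T\Pi u_2\right)$$

is a martingale of mean one. Averaging over independent standard normal $u_1,u_2$ gives the martingale

$$\det(I+\Pi)^{-1}\exp\left(\tfrac12\overline X^T(I+\Pi)^{-1}X\right)\ge e^{\|X\|^2/4-k}.$$

Both claims follow, the second by the maximal inequality.

(b) By Itô's formula, holomorphic functions of $T(t\wedge\tau)$ are martingales. This applies to $\psi$ and to each component of $\nabla\psi$. The Itô isometry, conditional Jensen's inequality, and (9) give

$$\begin{aligned}
\mathbb E_0|\psi(T(\tau))|^2&=2\,\mathbb E_0\int_0^\tau|b_{\lceil t\rceil}^T\nabla\psi(T(t))|^2dt\\
&\le2\,\mathbb E_0\int_0^\tau|b_{\lceil t\rceil}^T\nabla\psi(T(\tau))|^2dt\\
&\le2\,\mathbb E_0\|\nabla\psi(T(\tau))\|^2.\qquad\square
\end{aligned}$$

The bound in (b) does not grow with the number of measurements. This is what limits the benefit of adaptivity.

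### 3.3 Two families of objective functions

In this subsection $m\ge1$, $\theta<\theta_{m-1}$, and $n$ is large. Let $e_0,\ldots,e_m$ be the unit vectors of $\mathbb R^{m+1}$.

**Lemma 5** There is a symmetric tridiagonal matrix $J$, with positive off-diagonal entries and spectrum in $(1/\kappa,1)$, such that one of the two numbers $\|J^{-1}(e_0\pm e_m)\|$ exceeds $\theta$ times the other.

*Proof:* Let $p$ attain $E_{m-1}$. There are points $\lambda_0<\cdots<\lambda_m$ in $[1/\kappa,1]$ at which $\lambda^2p(\lambda)$ alternates between $1+E_{m-1}$ and $1-E_{m-1}$. Put $\chi(\lambda)\doteq\prod_j(\lambda-\lambda_j)$. Let $J$ be the Jacobi matrix [7] of the probability measure with masses proportional to $1/|\chi'(\lambda_j)|$ at these points. Its orthonormal eigenvectors $u_j$ thus satisfy $(e_0^Tu_j)^2\propto1/|\chi'(\lambda_j)|$.

Taking residues in

$$e_0^T(\lambda I-J)^{-1}e_m=\frac{\prod_iJ_{i-1,i}}{\chi(\lambda)}$$

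shows that $(e_0^Tu_j)(e_m^Tu_j)\propto1/\chi'(\lambda_j)$. By normalization, $e_m^Tu_j=(-1)^{m-j}e_0^Tu_j$. Hence $J^2p(J)$ multiplies one of $e_0\pm e_m$ by $1+E_{m-1}$ and the other by $1-E_{m-1}$.

Since $\deg p<m$, we have $e_0^Tp(J)e_m=0$, so the quadratic form of $p(J)$ takes the same value at both vectors. The ratio of the larger of the two norms to the smaller is therefore $\theta_{m-1}$. A small contraction of $J$ towards $(1+1/\kappa)I/2$ completes the proof. $\square$

Call the sign giving the larger norm *far* and the other sign *near*. Choose $\beta'$, a constant multiple of $\beta$, so that $\beta'\|J^{-1}(e_0\pm e_m)\|$ exceeds $\beta$ for the far sign and is below $\beta/\theta$ for the near sign.

We hide $J$ in two random chains which start at the indices $0$ and $m$ and meet in the middle. Fix a small $\eta\in(0,1/4)$, and put $\rho\doteq\sqrt{1-2\eta}$ and $\nu\doteq\lceil m/2\rceil$. For $0<i<m$, the *predecessor* of $i$ is $i'\doteq i-1$ if $i<\nu$, and $i'\doteq i+1$ otherwise. Split $\mathbb R^n$ into blocks of sizes $n_0,\ldots,n_m$, all at least $n/C$, with $n_{i'}\le\eta n_i$.

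Let $z_i\sim\mathcal N(0,I_{n_i})$ be independent, and put $q_i\doteq z_i/\sqrt{n_i}$. For $i\in\{0,m\}$, the symbol $q_{i'}$ means the scalar $1$. We condition $z=(z_i)$ on the event

$$\mathcal E\doteq\left\{\left|\|q_i\|^2-1\right|\le\eta\ \text{ for all }i\right\},$$

which fails with probability at most $Ce^{-n/C}$. For $s\in[-1,1]$, define

$$\begin{aligned}
G_i&\doteq\rho z_iq_{i'}^T+W_i(I-\rho^2q_{i'}q_{i'}^T)^{1/2},\qquad0\le i\le m,\\
G_*&\doteq s\eta^{-1}\sqrt n\,q_{\nu-1}q_\nu^T+W_*,
\end{aligned}\tag{11}$$

where $W_i$ and $W_*$ have independent standard normal entries. The vector $G$ lists all entries of these matrices. Given $z\in\mathcal E$, it is Gaussian with covariance between $\eta I$ and $I$.

Put $O_i\doteq G_i/\sqrt{n_i}$ and $O_*\doteq\eta G_*/\sqrt n$. The objective function has $d=0$ and the following coefficients.

- The blocks $0$ and $m$ of $h$ are $\beta'O_0$ and $\beta'O_m$. The other blocks vanish.
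- The matrix $H$ is symmetric and block tridiagonal. Its diagonal blocks are $J_{ii}I$, its block $(i,i')$ is $J_{ii'}O_i$ for $0<i<m$, and its block $(\nu-1,\nu)$ is $J_{\nu-1,\nu}O_*$.

Let $Q\in\mathbb R^{n\times(m+1)}$ be block diagonal with blocks $q_0,\ldots,q_m$.

**Lemma 6** If $\eta$ is small enough, then for every $s\in\pm[1-\eta,1]$ the following hold with probability at least $1-Ce^{-n/C}$. The function satisfies (1). For the near sign, $\|x^*\|\le\beta/\theta$. For the far sign, $\|x-x^*\|>\beta$ for every $x$ with $\|Q^Tx\|\le\eta\|x\|$.

*Proof:* In this proof, the constants in $O(\cdot)$ do not depend on $\eta$. With the stated probability,

$$\|W_i\|\le(1+2\sqrt\eta)\sqrt{n_i},\qquad\|W_i^Tq_i\|\le3\sqrt{\eta n_i},\qquad\|W_*\|\le3\sqrt n.$$

In the factorization

$$O_i=\begin{bmatrix}q_i&W_i/\sqrt{n_i}\end{bmatrix}\begin{bmatrix}\rho q_{i'}^T\\(I-\rho^2q_{i'}q_{i'}^T)^{1/2}\end{bmatrix},$$

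the first factor has norm $1+O(\sqrt\eta)$ and the second is an isometry. Thus $\|O_i\|\le1+O(\sqrt\eta)$. The same bound holds for $O_*$.

If $x$ has block norms $t_0,\ldots,t_m$, then, up to $O(\sqrt\eta)\|x\|^2$, the number $x^THx$ lies between the values of the quadratic form of $J$ at $((-1)^it_i)_i$ and at $(t_i)_i$. This gives (1) for small $\eta$.

Since $\|(I-\rho^2q_{i'}q_{i'}^T)^{1/2}q_{i'}\|=O(\sqrt\eta)$, we also have

$$O_iq_{i'}=q_i+O(\sqrt\eta),\qquad O_i^Tq_i=q_{i'}+O(\sqrt\eta).$$

Similarly, $O_*q_\nu=\pm q_{\nu-1}+O(\eta)$ and $O_*^Tq_{\nu-1}=\pm q_\nu+O(\eta)$. Let $J_\pm$ be $J$ with the entries $(\nu-1,\nu)$ and $(\nu,\nu-1)$ multiplied by $\pm1$. Then $HQ=QJ_\pm+O(\sqrt\eta)$ and $h/\beta'=Q(e_0+e_m)+O(\sqrt\eta)$. Consequently,

$$x^*/\beta'=-QJ_\pm^{-1}(e_0+e_m)+O(\sqrt\eta).$$

Changing the signs of the coordinates $\nu,\ldots,m$ shows that $\|J_\pm^{-1}(e_0+e_m)\|=\|J^{-1}(e_0\pm e_m)\|$. Since $Q^TQ=I+O(\eta)$, the near case follows.

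If $\|Q^Tx\|\le\eta\|x\|$, then $|x^Tx^*|\le O(\sqrt\eta)\beta'\|x\|$. Hence $\|x-x^*\|^2\ge\|x^*\|^2-O(\eta)\beta'^2$, which proves the far case. $\square$

From now on $\eta$ is fixed. Write $T\in\mathbb C^D$ in blocks $T_0,\ldots,T_m,T_*$ as in (11). Let $T^h\doteq(T_0,T_m)$ be the part corresponding to $h$. Given $z$, the exponent in (10) is

$$\Phi_s(z,T)\doteq\sum_{i=0}^m\left\{\rho z_i^TT_iq_{i'}-\frac{\rho^2}2(T_iq_{i'})^T(T_iq_{i'})\right\}+\frac{s\sqrt n}\eta\,q_{\nu-1}^TT_*q_\nu. \tag{12}$$

We allow complex $s$ here. For $|s|<8$ and $\delta\doteq\|T\|^2/n\le1$, termwise estimation gives

$$|\Phi_s(z,T)|\le C\sqrt\delta\,(n+\|z\|^2). \tag{13}$$

Put $\Psi_s(T)\doteq\mathbb E_z[e^{\Phi_s(z,T)}\mid\mathcal E]$.

**Lemma 7** There are $\delta_0>0$ and a function $\psi_s(T)$, holomorphic in $(s,T)$ for $|s|<8$ and $\delta=\|T\|^2/n<\delta_0$, such that $\psi_0=0$ and

$$|\psi_s(T)|\le C\|T^h\|^2\delta^{m/2}+C\delta\le\frac{\|T^h\|^2}8+1, \tag{14}$$

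$$|\Psi_s(T)-e^{\psi_s(T)}|\le Ce^{-n/C}. \tag{15}$$

*Proof:* We compute $\mathbb E_ze^{\Phi_s}$ without conditioning on $\mathcal E$. For real $s$ and $T$, the first sum in (12) is the log-likelihood ratio of the model

$$z_i=\rho T_iq_{i'}+\text{independent standard normal vector}.$$

In this model $z_{\nu-1}$ and $z_\nu$ are independent Gaussian vectors. Their means $g_1,g_2$ and their joint covariance $V$ are polynomials in $T$. The recursion shows, for complex $T$ as well, that $\|V\|\le C$ and

$$\|g_1\|\le C\|T^h\|\delta^{(\nu-1)/2},\qquad\|g_2\|\le C\|T^h\|\delta^{(m-\nu)/2}.$$

The last term of (12) is $X^T\Gamma X/2$ with $X\doteq(z_{\nu-1},z_\nu)$. The symmetric matrix $\Gamma$ has zero diagonal blocks and Frobenius norm at most $C\sqrt\delta$. With $g\doteq(g_1,g_2)$ and small $\delta_0$, Gaussian integration gives $\mathbb E_ze^{\Phi_s}=e^{\psi_s}$, where

$$\psi_s\doteq\frac12\sum_{j\ge0}g^T\Gamma(V\Gamma)^jg+\frac12\sum_{j\ge1}\frac{\operatorname{trace}((V\Gamma)^j)}j.$$

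Both sides are holomorphic, the left side by (13). The identity therefore holds for complex $s$ and $T$.

The term $j=0$ of the first series is at most $C\sqrt\delta\,\|g_1\|\|g_2\|\le C\|T^h\|^2\delta^{m/2}$ in modulus. The other terms sum to at most $C\delta\|g\|^2$. This obeys the same bound because $\min\{\nu,m-\nu+1\}\ge m/2$. In the second series $\operatorname{trace}(V\Gamma)=0$, and the remainder is at most $C\delta$. This proves (14) for small $\delta_0$.

Finally, (13) gives $\mathbb E_ze^{2|\Phi_s|}\le e^{C\sqrt{\delta_0}\,n}$. By the Cauchy–Schwarz inequality,

$$|\Psi_s-e^{\psi_s}|^2\le e^{C\sqrt{\delta_0}\,n}\,\frac{\mathbb P(\mathcal E^c)}{\mathbb P(\mathcal E)}.$$

Decreasing $\delta_0$ proves (15). $\square$

### 3.4 The lower bound

Consider a test with $N$ measurements which satisfies (2) and (3) for $\mathcal N(0,\sigma^2)$ noise. The next two lemmas account for $N_1$ and $N_2$, respectively.

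**Lemma 8** If $N\le An/C$, then $2\gamma+Ce^{-n/C}\ge e^{-CN/A}$.

*Proof:* Take $H=I$, $d=0$, and $h=2\beta G/\sqrt n$ with $G\in\mathbb R^n$. By (9), $\sum_t\|b_t\|^2\le CN/A$, which we may assume to be at most $n/2$. Under $\mathbb P_0$ the posterior covariance is then at most $I$ and has trace at least $n/2$. By Gaussian concentration, any ball of radius $\sqrt n/2$ has posterior probability at most $Ce^{-n/C}$. Thus (2) gives $\mathbb P_0(\text{stop})\le\gamma+Ce^{-n/C}$.

If instead $G\sim\mathcal N(0,(4\theta)^{-2}I)$, then (3) shows that the test continues with probability at most $\gamma+Ce^{-n/C}$. By Lemma 3 and Jensen's inequality, the sum of these two probabilities is at least $\mathbb E_0e^{-8\theta^2\|\mu\|^2}\ge e^{-CN/A}$. $\square$

**Lemma 9** Let $m\ge1$ and $\theta<\theta_{m-1}$. There is a constant $C_1$ such that, whenever

$$1\le k_h\le k\le n/C_1,\qquad k_h\ge C_1N/A,\qquad k\ge C_1N/B,$$

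we have

$$2\gamma+Ce^{-k}\ge\exp\left\{-C\left(1+k_h(k/n)^m\right)\right\}. \tag{16}$$

*Proof:* For the functions of Section 3.3, $f(x)$ is a known number plus two linear forms in $G$. The first involves only $(G_0,G_m)$ and has squared norm at most $C\beta^2c^2/n$. The second involves only the other blocks and has squared norm at most $Cc^4/n$.

We reveal the two forms separately, each with independent noise of variance $\sigma^2/2$. The test can be run on their sum. The matrices $\Sigma_t$ remain block diagonal with respect to these two groups of coordinates. Hence (9) and $A\ge B$ give

$$\sum_t\|b_t^h\|^2\le k_h,\qquad\sum_t\|b_t\|^2\le k.$$

By Lemma 3, the record under (11) has density $\ell(s)=\mathbb E'\Psi_s(T)$. Let $\ell_\pm$ be the average of $\ell(s)$ over $\pm[1-\eta,1]$. The event $\mathcal G\doteq\{\|\mu\|^2\le8k\}$ satisfies $\mathbb P_0(\mathcal G)\ge7/8$. We bound $\mathbb E_0[1_{\mathcal G}\min\{\ell_+,\ell_-\}]$ from above and from below.

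*Step 1: consequence of validity.* For real $s$ and $z\in\mathcal E$, the bound on the conditional covariance gives

$$|e^{\Phi_s(z,\mu+\mathrm i\zeta)}|\le e^{\Phi_s(z,\mu)}e^{(1-\eta)\|\zeta\|^2/2}. \tag{17}$$

Moreover,

$$\mathbb E'e^{(1-\eta/2)\|\zeta\|^2/2}=\det\left(I-(1-\eta/2)UU^T\right)^{-1/2}\le e^{k/\eta}. \tag{18}$$

By (13), (17), and (18), the density of the record given $z$ is at most $e^{C\sqrt{kn}}$ on $\mathcal G$. For each fixed $x$, the event $\|Q^Tx\|>\eta\|x\|$ has prior probability at most $Ce^{-n/C}$. Thus the probability that $\mathcal G$ occurs and the test returns a point with $\|Q^T\hat x\|>\eta\|\hat x\|$ is at most $Ce^{C\sqrt{kn}-n/C}$. This is at most $Ce^{-k}$ for large $C_1$.

By Lemma 6 and (2), under the far mixture the test stops on $\mathcal G$ with probability at most $\gamma+Ce^{-k}$. By Lemma 6 and (3), under the near mixture it continues with at most that probability. Therefore

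$$\mathbb E_0[1_{\mathcal G}\min\{\ell_+,\ell_-\}]\le2\gamma+Ce^{-k}. \tag{19}$$

*Step 2: truncation.* Choose a constant $K\ge8$ with $\eta(K-8)/4\ge2+1/\eta$, and put $R^2\doteq Kk$. For large $C_1$ we have $4R^2<\delta_0n$. The function

$$\tilde\ell(s)\doteq\mathbb E'\left[e^{\psi_s(T)}1_{\{\|T\|\le R\}}\right]$$

is holomorphic for $|s|<8$. On $\mathcal G$, the inequality $\|T\|>R$ implies $\|\zeta\|^2>(K-8)k$, so (18) gives

$$\mathbb E'\left[e^{(1-\eta)\|\zeta\|^2/2}1_{\{\|T\|>R\}}\right]\le e^{-2k}.$$

Also $\Psi_s(\mu)\le Ce^k$ on $\mathcal G$, by (14) and (15). Using (15) and (17), we obtain on $\mathcal G$

$$\tilde\ell(0)\ge\tfrac12,\qquad|\ell(s)-\tilde\ell(s)|\le Ce^{-k}\quad(-1\le s\le1). \tag{20}$$

*Step 3: an upper bound for complex $s$.* Fix $s$ with $|s|=7$. Put

$$r^2\doteq8k_h,\qquad\Omega\doteq\{\|T^h\|\le r,\ \|T\|\le R\},\qquad\Lambda^2\doteq C\left(1+k_h(k/n)^m\right).$$

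For a suitable constant in $\Lambda$, (14) gives $|\psi_s|\le\Lambda r$ on $2\Omega$. Every ball of radius $r$ centered in $\Omega$ lies in $2\Omega$. Cauchy's estimate therefore gives $\|\nabla\psi_s\|\le\Lambda$ on $\Omega$.

Let $\bar\psi$ be $\psi_s$ composed with the projection onto the convex set $\Omega$. It is $\Lambda$-Lipschitz. By Lemma 4(a), the process $T(t)$ reaches $\partial\Omega$ with probability at most $2e^{-k_h}$. Hence Lemma 4(b) yields

$$\mathbb E_0|\bar\psi(T)|\le\sqrt2\Lambda+2\Lambda re^{-k_h}\le C\Lambda.$$

Given the record, $\operatorname{Re}\bar\psi(T)$ is a $\Lambda$-Lipschitz function of $w'$, since $\|U\|\le1$. Gaussian concentration gives

$$\mathbb E'|e^{\bar\psi(T)}|\le\exp\left(\mathbb E'|\bar\psi(T)|+\Lambda^2/2\right).$$

This bounds the contribution of $T\in\Omega$ to $\tilde\ell(s)$. In the remaining region, where $\|T\|\le R$ and $\|T^h\|>r$, (14) gives

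$$|e^{\psi_s(T)}|\le\exp\left(1+\|T^h\|^2/4-k_h\right).$$

The right side has expectation at most $e$ by Lemma 4(a). Since $\log(X+Y)\le\log X+Y$ for $X\ge1$ and $Y\ge0$, we conclude that

$$\mathbb E_0\log^+|\tilde\ell(s)|\le C\Lambda^2.$$

The function $\log^+|\tilde\ell|$ is subharmonic, so its maximum on $|s|\le6$ is at most $13$ times its mean on $|s|=7$. By Markov's inequality, with probability at least $7/8$,

$$\max_{|s|\le6}|\tilde\ell(s)|\le e^{C\Lambda^2}. \tag{21}$$

*Step 4: a lower bound for real $s$.* We use the minimum modulus theorem [14, Chapter I, Theorem 11]. Suppose that $F$ is holomorphic and bounded by $M$ on $|s|\le2e$, that $F(0)=1$, and that $0<t<3e/2$. The theorem states that

$$\log|F(s)|\ge-\left(2+\log\frac{3e}{2t}\right)\log M$$

for all $|s|\le1$ outside a family of discs whose radii sum to at most $4t$.

Both $\mathcal G$ and (21) hold with probability at least $3/4$. On that event, apply the theorem to $F=\tilde\ell/\tilde\ell(0)$ with $t=\eta/16$. We obtain $|\tilde\ell(s)|\ge e^{-C\Lambda^2}$ on at least half of each interval $\pm[1-\eta,1]$. Since $\ell(s)\ge0$, (20) gives

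$$\min\{\ell_+,\ell_-\}\ge\tfrac12e^{-C\Lambda^2}-Ce^{-k}.$$

Together with (19), this proves (16). $\square$

We now complete the proof of Theorem 1. The upper bound is Lemma 2. For the lower bound, let $L_0$ be a large constant and put $\gamma_0\doteq e^{-L_0^2}$, so that $n\ge L\ge L_0^2$. A test remains valid when $\gamma$ is increased. Replacing $L$ by $\min\{L,n/L_0\}$ changes $N_1$ and $N_2$ by a factor of at most $L_0$. We may therefore assume

$$L_0\le L\le n/L_0.$$

Lemma 8 then gives $N\ge N_1/C$. This settles the case $N_2\le N_1$, which includes $m=0$.

In the remaining case, $m\ge1$ and $AL<N_2<nB$. Let $\varepsilon\le1/C_1$ be a small constant, and suppose that $N\le\varepsilon N_2/C_1$. Put $k_h\doteq\varepsilon N_2/A$ and $k\doteq\varepsilon N_2/B$. For $L_0\ge\varepsilon^{-2}$,

$$1\le k_h\le k\le\varepsilon n,\qquad k\ge\varepsilon L(n/L)^{m/(m+1)}\ge L,\qquad k_h(k/n)^m=\varepsilon^{m+1}L.$$

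Lemma 9 now gives

$$(2+C)e^{-L}\ge\exp(-C-C\varepsilon^{m+1}L).$$

This is false if $\varepsilon$ is chosen small and then $L_0$ is chosen large. Hence $N>\varepsilon N_2/C_1$, and (5) is proved.

## 4 Numerical Example

We evaluate the first thresholds for $\kappa=2$. The first is $\theta_0=2$. The corresponding matrix in Lemma 5, before contraction, is

$$J=\frac14\begin{bmatrix}3&1\\1&3\end{bmatrix},$$

whose eigenvectors $e_0\pm e_1$ have eigenvalues $1$ and $1/2$.

For degree one, the function $\lambda^2(7/6-\lambda)$ takes its minimum $1/6$ at both endpoints and its maximum $343/1458$ at $\lambda=7/9$. The alternation theorem gives $\theta_1=\sqrt{343/243}\approx1.188$.

For degree two, the optimal polynomial is approximately proportional to $\lambda^2-2.04278\lambda+1.14338$. Its alternation points are approximately $0.5$, $0.643$, $0.889$, and $1$, and $\theta_2\approx1.040$.

Table 1 lists the resulting orders. For fixed $\sigma>0$, $\alpha$, $\beta$, and $\gamma$, the rule of [3] takes order $n^{5/2}$ measurements regardless of the accuracy of its initial point.

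| Range of $\theta$ | $m$ | $\sigma=0$ | Fixed $\sigma>0$ and $0<\beta\le c$ |
|---|---|---|---|
| $\theta>2$ | 0 | $L$ | $nL$ |
| $\theta_1<\theta<2$ | 1 | $n^{1/2}L^{1/2}$ | $n^{3/2}L^{1/2}$ |
| $\theta_2<\theta<\theta_1$ | 2 | $n^{2/3}L^{1/3}$ | $n^{5/3}L^{1/3}$ |

Table 1: The order of $N^*$ for $\kappa=2$, fixed $\theta$, and $e^{-n}\le\gamma\le\gamma_0$.

## 5 Concluding Remarks

For convex quadratics with fixed positive Hessian bounds, we have determined how soon a reliable procedure can stop at an accurate candidate, under the conditions of Theorem 1. The bounds match simultaneously in dimension, noise variance, accuracy, measurement radius, and confidence. The exponent of the dimension changes exactly at the ratios $\theta_m$.

The theorem does not decide the order at $\theta=\theta_m$, for $\gamma<e^{-n}$, or for noisy measurements confined to a radius $c<\beta$. Its constants have not been optimized, and it does not address $\kappa\to\infty$ or $\theta\to1$ together with $n$.
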